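# Worst-Case Rates of Sparse Independent Component Analysis with Nearly Gaussian Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how slowly a sparse loading matrix can be learned when its zeros identify it but the independent factors may be nearly Gaussian. For a fixed matrix with known zeros and symmetric normal inverse Gaussian factors of excess kurtosis $\kappa\le1$, the local minimax rate is $\min\{(\kappa\sqrt n)^{-1},n^{-1/(2L)}\}$, where $L$ depends on the matrix. Among locally identified matrices, the largest $L$ is $2^{\Theta(s)}$ with $s$ nonzero loadings and $2^{\Theta(q^2)}$ with $q$ factors. We also give explicit, well-conditioned, globally identified matrices with at most eleven nonzero entries per row. Near the Gaussian limit, distinguishing one of their unit loadings from zero takes a sample size doubly exponential in $q$. With three factors the worst rate is exactly $n^{-1/4}$.

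*Keywords:* Zero restrictions, Łojasiewicz exponent, Minimax lower bound

## 1 Introduction

Second moments determine a set of latent factors only up to rotation, and every factor method needs further information to fix that rotation. Independent component analysis (ICA) takes it from the non-Gaussianity of the factors (Comon; 1994). Factor analysis and structural vector autoregressions take it from zeros in the loading matrix, see Anderson and Rubin (1956) and Rubio-Ramírez et al. (2010).

When the factors are well separated from normality, efficient estimators (Chen and Bickel; 2006) and minimax rates (Auddy and Yuan; 2023) are available. Estimation deteriorates as the factors approach normality (Sokol et al.; 2014), and sparsity has been proposed as a remedy. Abrahamsen and Rigollet (2018) recover generic sparse mixing matrices from Gaussian data. Ng et al. (2023) give structural conditions for identifiability, and Cui et al. (2026) develop oracle inference for sparse rotations.

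The sparse-group ICA (SG-ICA) of Chen, Niu, Chen and He (2018) combines the two sources of information. It has a sparse $q\times p$ loading matrix and normal inverse Gaussian (NIG) factors whose shapes are fitted to the data. For fixed factor densities, their Theorem 1 gives a local maximizer with error $O_P(n^{-1/2}+a_n)$, where $a_n$ comes from the penalty. Their Theorem 2 concerns recovery of the zeros. The NIG family has the normal law on its boundary, so one would like these conclusions to hold uniformly in the shape, at least when the zeros alone identify the matrix.

Identification is known not to imply a root-$n$ rate. A singular information matrix can give $n^{-1/4}$ or slower (Sargan; 1983; Rotnitzky et al.; 2000). In finite mixtures the reciprocal of the rate exponent grows linearly with the number of superfluous components (Heinrich and Kahn; 2018). Xiao et al. (2026) exhibit a large gap between identification and estimation in overcomplete ICA. We are not aware of earlier work that determines how degenerate a loading matrix identified by zeros can be.

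In this study we settle that question up to constants in the exponent, in terms of both the number $s$ of nonzero loadings and the number $q$ of factors. For a locally identified matrix with known zeros, the best rate that holds uniformly over bounded kurtosis is $n^{-1/(2L)}$. The worst $L$ is $2^{\Theta(s)}$ and $2^{\Theta(q^2)}$ respectively. The lower bounds apply to all estimators, so no penalty or tuning rule removes them. They are worst-case statements: within a given zero pattern, the matrices with $L>1$ form a null set.

The rate formula follows the usual two-point method, and the general upper bound on $L$ is an application of Gwoździewicz (1999). Our main contribution is the two matching constructions, which borrow several ideas. Repeated squaring is the classical source of large Łojasiewicz exponents, see Kollár (1999). Encoding polynomial equations in geometric constraints is the theme of Mnëv (1988), and Dörfler et al. (2024) use such an encoding to prove that identification in linear causal models is computationally hard. Spending a few factors on each squaring gives only $\log L\asymp q$. To fit order $q^2$ squarings into $q$ factors, we adapt the degeneration of matrix multiplication in Strassen (1987) and use the routing networks of Beneš (1965).

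Section 2 gives the model and the theorems. Section 3 describes the two designs, Section 4 treats the three-factor swap rate loadings, and Section 5 concludes. Proofs are in the Appendix.

## 2 Sparse ICA near the Gaussian Limit

### 2.1 Independent component model

Let $B$ be a $q\times p$ matrix, $q\le p$, whose first $q$ columns are linearly independent. As in Chen et al. (2018), complete it to the square matrix
$$\tilde B=\begin{bmatrix}B\\ \mathbf 0\ \ I_{p-q}\end{bmatrix}.$$
Under the law $P_{B,\kappa}$ of $\mathbf X$, the coordinates of $\tilde B\mathbf X$ are independent with mean zero and unit variance. The factors $\mathbf Z=B\mathbf X$ are symmetric NIG with excess kurtosis $\kappa$, and the other $p-q$ coordinates are normal. The factor density is proportional to $K_1(y)/y$, where $y=a\sqrt{a^2+z^2}$, $a^2=3/\kappa$, and $K_1$ is the modified Bessel function. The value $\kappa=0$ denotes the normal limit. Up to terms free of $B$, the log-likelihood is the unpenalized part of the SG-ICA criterion.

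We write $|\cdot|$ for the Euclidean or Frobenius norm, and $H$ for the $L^2$ distance between square roots of densities.

### 2.2 Identification by zeros

Let $\mathcal S$ be the linear space of matrices that vanish wherever $B$ does. Its dimension $s$ is the number of nonzero loadings. The inverse covariance of $\mathbf X$ is $B^\top B+\operatorname{diag}(\mathbf 0,I)$, so second moments separate $B'$ from $B$ through
$$\Delta(B')=|B'^\top B'-B^\top B|.$$
We call $B$ *locally identified* if it is an isolated zero of $\Delta$ in $\mathcal S$. We call it *globally identified* if every zero of $\Delta$ in $\mathcal S$ equals $B$ up to the signs of its rows.

For a locally identified $B$, the function
$$\omega(\delta)=\min\{\Delta(B'):B'\in\mathcal S,\ |B'-B|=\delta\}$$
is semialgebraic, positive and $O(\delta)$ for small $\delta>0$. By its Puiseux expansion (Bochnak et al.; 1998), $\omega(\delta)\asymp\delta^{L}$ for a rational number $L=L(B)\ge1$. We call $L$ the *exponent* of $B$.

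### 2.3 Estimation of the loading matrix

Let $\mathbf m(B',\kappa')$ list the second and fourth moments of $P_{B',\kappa'}$, and let $\widehat{\mathbf m}$ be the sample version. Given a compact set $\mathcal N\subset\mathcal S$, the minimum distance estimator is
$$(\widehat B,\widehat\kappa)\in\arg\min_{\mathcal N\times[0,1]}|\mathbf m(B',\kappa')-\widehat{\mathbf m}|.\tag{1}$$
It requires no knowledge of $\kappa$ or $L$.

### 2.4 Rates and worst-case exponents

We use three conditions.

**C1.** The observations $\mathbf X_1,\dots,\mathbf X_n$ are IID from the model of Section 2.1, with $0\le\kappa\le1$.

**C2.** The matrix $B$ is locally identified.

**C3.** The set $\mathcal N$ is a compact neighbourhood of $B$ in $\mathcal S$ on which the first $q$ columns stay independent and $\Delta$ vanishes only at $B$.

Theorem 1 shows that the exponent and the kurtosis together determine the rate.

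**Theorem 1.** Assume C1 to C3. Put
$$r_n=\min\{(\kappa\sqrt n)^{-1},\,n^{-1/(2L)}\},\qquad \mathcal N_n=\{B'\in\mathcal N:H(P_{B',\kappa},P_{B,\kappa})\le n^{-1/2}\}.$$
There are $c,C>0$, depending only on $B$ and $\mathcal N$, such that for all $n$ and $\kappa$,
$$c\,r_n\le\inf_{\widehat B}\ \sup_{B'\in\mathcal N_n}E_{B',\kappa}|\widehat B-B'|\le C\,r_n .$$
The estimator (1) attains the upper bound.

For fixed $\kappa>0$ this is the root-$n$ rate, while its supremum over $\kappa\in(0,1]$ is $n^{-1/(2L)}$. Theorem 2 limits the size of $L$.

**Theorem 2.** Under C2, $L\le(3^{\min(s,q^2)}+1)/2$. If $q\le2$, then $L=1$. If $q=3$, then $L\in\{1,2\}$, and both values occur.

Theorem 3 shows that exponential growth in $s$ already occurs for very sparse, well-conditioned matrices. Its constants do not depend on the dimension.

**Theorem 3.** There is an absolute constant $c>0$ such that, for each $k\ge2$, some matrix $B$ with $q=3k$ and $p=5k-2$ has the following properties.

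(i) It has at most 11 nonzero entries per row, at most 7 per column, and $s\le26k$. Their absolute values lie in $[1/\sqrt2,4]$, and the singular values of $B$ lie in $[1/3,11]$.

(ii) It is globally identified, and $L\ge2^k$.

(iii) Under C1, for all $n$ and $\kappa$ there is $B'\in\mathcal S$ such that every estimator of the $(1,2)$ entry has mean absolute error at least $c\min\{(\kappa\sqrt n)^{-1},n^{-1/2^{k+1}}\}$ under $B$ or under $B'$.

(iv) We have $b_{12}=1$. There is $B^*\in\mathcal S$ with $b^*_{12}=0$ whose nonzero entries are all at least $c$ in absolute value. Under C1, the two error probabilities of any test between $B$ and $B^*$ sum to at least $1/2$ whenever
$$n\le c\min\{\kappa^{-2},\,6^{2^k}\}.$$

Part (iv) limits uniform recovery of the zeros, even when all nonzero loadings are large. With 15 factors and 23 variables, $6^{2^k}$ exceeds $10^{24}$. Theorem 4 reaches the quadratic order in $q$.

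**Theorem 4.** There is an absolute constant $C$ with the following property. For all integers $\nu\ge2$ and $r\ge1$, with $m=\nu^r$, some locally identified $B$ satisfies
$$q\le Crm,\qquad p\le Cr\nu m,\qquad \log_2L\ge\lfloor m/2\rfloor^2 .$$
The square matrix $\tilde B$, regarded as a $p\times p$ loading matrix, is also locally identified, and $L(\tilde B)\ge L(B)$.

Combining Theorems 2 and 3, and taking $r=1$ and then $\nu=2$ in Theorem 4, gives the worst cases.

**Corollary.** Among locally identified loading matrices, and for large $s$, $q$ or $p$, the supremum of $\log L$ is

- of order $s$ for matrices with at most $s$ nonzero entries;
- of order $q^2$ for matrices with at most $q$ rows;
- between $cp^2/\log^2p$ and $Cp^2$ for square matrices of size at most $p$.

Such matrices are exceptional. Off a proper algebraic subset of $\mathcal S$, the map $B'\mapsto B'^\top B'$ has locally constant rank. There a matrix either fails to be locally identified or has exponent one.

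## 3 Worst-Case Designs

**Design I** is used for Theorem 3. Its building block is the $3\times3$ matrix with columns
$$v_1=(0,1,1),\qquad v_2=(1,0,1),\qquad v_3=(1,1,0).$$
Up to the order of the rows, this is the zero pattern of a directed three-cycle, whose identification was studied by Drton et al. (2011). Consider
$$f_1(t)=(1,t,-t),\quad f_2(t)=(-t,1+t,t),\quad f_3(t)=(t+2t^2,\ t^2-t,\ 1+t+t^2).$$
These vectors are mutually orthogonal for all $t$ and form the standard basis at $t=0$. With $\mathbf 1=(1,1,1)$ and $D(t)=1+t+4t^2$,
$$v_1\cdot f_1=v_2\cdot f_2=0,\qquad v_3\cdot f_3=3t^2,\qquad \mathbf 1\cdot f_1=1,\qquad \mathbf 1\cdot f_3=D(t).\tag{2}$$
A rotation of size $t$ thus preserves two zeros and violates the third by order $t^2$. We let this violation drive the rotation of the next block.

Write $\mathbb R^{3k}=E_1\oplus\dots\oplus E_k$, and let $v^{(g)}$ denote the copy in $E_g$ of $v\in\mathbb R^3$. The first $3k$ columns of a matrix $G$ are
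$$v_1^{(g)},\ v_2^{(g)},\ \mathbf 1^{(g)}\quad(g<k),\qquad v_1^{(k)},\ v_2^{(k)},\ v_3^{(k)}.$$
Its other $2k-2$ columns are
$$w_g=\mathbf 1^{(g)}-\mathbf 1^{(g+1)},\qquad w_g'=w_g+v_3^{(g)}-3e_2^{(g+1)}\qquad(g<k).$$

For $t\in[0,1]$, set $t_1=t$ and $t_{g+1}=t_g^2/D(t_g)$. Let $R(t)$ be the orthogonal matrix whose rows are the normalized vectors
$$f_1(t_1)^{(1)},\qquad f_2(t_g)^{(g)}\ \ (g\le k),\qquad u_g,\ u_g'\ \ (g<k),\qquad f_3(t_k)^{(k)}.$$
Here
$$u_g=f_3(t_g)^{(g)}+D(t_g)\,f_1(t_{g+1})^{(g+1)},$$
and $u_g'$ is orthogonal to $u_g$ in the plane of these two summands, with a positive coefficient on the first. The loading matrix is $B=R(0)G$.

**Design II** is used for Theorem 4. Put $h=\lfloor m/2\rfloor$ and take variables $x_{ij}$ on the grid $\{1,\dots,h\}^2$, with $x_{ij}=0$ off the grid. Define
$$Q_{ij}(x)=\sum_l x_{i,l-i}\,x_{l-j,j}.\tag{3}$$
All $N=h^2$ of these forms are entries of a single product of two $m\times m$ matrices.

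List the grid points as $g_1,\dots,g_N$ in nondecreasing order of $j-i$, and write $x_u,Q_u$ for $x_{g_u},Q_{g_u}$. The term $l=i+j$ in (3) is $x_{ij}^2$. Any other term is $x_{i,j+d}\,x_{i+d,j}$ with $d\neq0$, and one of its two variables comes later in the list than $(i,j)$. Hence
$$Q_u=x_u^2+\text{monomials that each contain some }x_{u'}\text{ with }u'>u.\tag{4}$$
As a result, the system
$$Q_u(x)=x_{u+1}\quad(u<N),\qquad Q_N(x)=0\tag{5}$$
behaves like a chain of $N$ squarings. The Appendix converts it into a zero pattern with $O(rm)$ rows.

## 4 Application to the Swap Rate Loadings

Chen et al. (2018) extract three factors from US overnight index swap rates at 15 maturities. By Theorems 1 and 2, a locally identified three-factor matrix with known zeros has uniform rate $n^{-1/2}$ or $n^{-1/4}$, however many maturities are observed. The proof of Theorem 2 shows that the first case holds exactly when no nonzero skew-symmetric $A$ satisfies $AB\in\mathcal S$.

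Consider the calibrated $3\times15$ matrix in their Section 3. Its first row vanishes in the independent columns $(0,0,-0.46)$ and $(0,-0.62,0.94)$. Its third row vanishes in the independent columns $(-0.72,-0.16,0)$ and $(-0.63,-0.33,0)$. The first and third rows of such an $A$ must therefore vanish, so $A=0$ and $L=1$. For this matrix, under C1 and with its zeros known, the root-$n$ rate is locally attainable all the way to the Gaussian limit.

## 5 Conclusion

Zeros can identify a loading matrix and still carry almost no information about it. Near the Gaussian boundary of the NIG family, a rate guarantee based on local identification alone cannot improve on $n^{-1/(2L)}$, and the worst $L$ is $2^{\Theta(s)}$ and $2^{\Theta(q^2)}$. Global identification, bounded row sparsity, good conditioning and large nonzero loadings together still allow doubly exponential sample sizes.

Two questions remain open. For square matrices our bounds on $\log L$ differ by a factor $\log^2p$. For the matrices of Design II we have proved local identification only.

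## A Appendix

### A.1 Two lemmas

Let $W_j\subset\mathbb R^q$ be the orthogonal complement of those columns of $B$ that vanish in row $j$. Then $e_j\in W_j$. The linear space
$$\mathcal M=\{M\in\mathbb R^{q\times q}:MB\in\mathcal S\}$$
consists of the matrices whose $j$-th row lies in $W_j$ for every $j$.

**Lemma 1.** (a) For $B'$ in a bounded set, there is an orthogonal $O$ with $|B'-OB|\le C\Delta(B')$.

(b) The matrix $B$ is locally identified if and only if $I$ is isolated among the orthogonal matrices in $\mathcal M$. In that case $L$ is the least $\ell\ge1$ such that, for some $c>0$,
$$|MM^\top-I|\ge c|M-I|^\ell\quad\text{for all }M\in\mathcal M\text{ near }I.\tag{6}$$

*Proof.* (a) Let $BB^+=I$, $M=B'B^+$ and $\Gamma=B'^\top B'-B^\top B$. Then
$$M^\top M-I=B^{+\top}\Gamma B^+,\qquad M^\top B'-B=B^{+\top}\Gamma .$$
An orthogonal polar factor $O$ of $M$ satisfies $|M-O|\le|M^\top M-I|$. Hence $|O^\top B'-B|\le C|\Gamma|$.

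(b) The first assertion follows from (a). Since $\Delta(MB)\asymp|MM^\top-I|$ and $|MB-B|\asymp|M-I|$, inequality (6) holds with $\ell=L$.

Conversely, assume (6), take $B'\in\mathcal S$ near $B$, and write $\Delta=\Delta(B')$. On $\mathcal S$, the distances to $\mathbb R^{q\times q}B$ and to $\mathcal MB$ are seminorms with the same kernel, so they are equivalent. By (a), some $M\in\mathcal M$ has $|B'-MB|\le C\Delta$. Then $|M-O|\le C\Delta$, and so $|MM^\top-I|\le C\Delta$. By (6), $|B'-B|\le C\Delta^{1/\ell}$, which gives $L\le\ell$. ∎

**Lemma 2.** Let $B_\theta$ be a piecewise smooth path from $B'$ to $B''$ along which $\tilde B_\theta$ is invertible, and put $A_\theta=(d\tilde B_\theta/d\theta)\tilde B_\theta^{-1}$. For $0\le\kappa\le1$ and an absolute constant $C$,
$$H(P_{B',\kappa},P_{B'',\kappa})\le C\int\big(|A_\theta+A_\theta^\top|+\kappa|A_\theta|\big)\,d\theta .$$

*Proof.* For $\kappa>0$, the negative logarithmic derivative of the factor density is
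$$\psi(z)=\frac{z}{\sqrt{1+z^2/a^2}}\,\frac{K_2(y)}{K_1(y)}.$$
From $K_0\le K_1\le K_2=K_0+2K_1/y$ and $y\ge a^2$, the last ratio lies in $[1,1+2/a^2]$. Thus $|\psi(z)-z|\le\kappa(|z|+|z|^3)$. The cumulant of order $2i$ is a fixed multiple of $\kappa^{i-1}$, so the eighth moments are uniformly bounded.

Write $Y=\tilde B_\theta\mathbf X$ and $A=A_\theta$. Let $\eta_j=\psi(Y_j)-Y_j$ for NIG coordinates and $\eta_j=0$ for normal ones. The score for $\theta$ is
$$(\operatorname{tr}A-Y^\top AY)-\sum_{j,l}A_{jl}\,\eta_jY_l .$$
The first term has second moment at most $C|A+A^\top|^2$. Since $E\eta_j=E\eta_jY_j=0$, the variables $\eta_jY_l$ are centred and uncorrelated. The second term therefore has second moment at most $C\kappa^2|A|^2$. By Minkowski's inequality, $H$ is at most the integral of the square root of the Fisher information. ∎

We also use Le Cam's two-point bound. If $H\le1/(2\sqrt n)$, the two laws of the sample are within total variation distance $1/2$. The errors of any test then sum to at least $1/2$. If a parameter differs by $\delta$ between the two laws, every estimator has mean error at least $\delta/4$ under one of them.

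### A.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** For the lower bound, let $\delta=c_1r_n$ with $c_1$ small, and let $B'$ attain $\omega(\delta)$. Then $B'\in\mathcal N$. Lemma 1 gives $O$ with $|B'-OB|\le C\delta^L$, and hence $|O-I|\le C\delta$. Move from $B$ to $OB$ along $\exp(\theta\log O)B$, on which $A_\theta$ is skew-symmetric, and then along a segment to $B'$. By Lemma 2,
$$H(P_{B,\kappa},P_{B',\kappa})\le C(\kappa\delta+\delta^L)\le 2Cc_1n^{-1/2}.$$
For small $c_1$ we have $B'\in\mathcal N_n$, and the two-point bound applies.

For the upper bound, we claim that on $\mathcal N\times[0,1]$,
$$|\mathbf m(B',\kappa')-\mathbf m(B,\kappa)|\le\xi\quad\Longrightarrow\quad|B'-B|\le C\min\{\xi^{1/L},\xi/\kappa\}.\tag{7}$$
The second moments give $\Delta(B')\le C\xi$. By C3 and compactness, $\Delta(B')\ge c|B'-B|^L$ on $\mathcal N$. This proves the first bound.

For the second bound we may assume that $\xi$ is small. Lemma 1 then gives $O$ near $I$ with $|B'-OB|\le C\xi$. Let $\Lambda(O)=\sum_jo_j^{\otimes4}$, where the $o_j$ are the rows of $O$. Comparing the fourth cumulants of $B\mathbf X$ under the two laws gives
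$$|\kappa'\Lambda(O)-\kappa\Lambda(I)|\le C\xi .$$
Both $\Lambda(O)$ and $\Lambda(I)$ have norm $\sqrt q$. Hence $|\kappa'-\kappa|\le C\xi$, and so $\kappa|\Lambda(O)-\Lambda(I)|\le C\xi$. For $O$ near $I$,
$$|\Lambda(O)-\Lambda(I)|^2=2\sum_{j,l}O_{jl}^2(1-O_{jl}^2)\ge\sum_{j\ne l}O_{jl}^2\ge\tfrac12|O-I|^2 .$$
This proves (7).

Now let $B'\in\mathcal N_n$. The eighth moments are bounded, so the Cauchy–Schwarz inequality gives
$$|\mathbf m(B',\kappa)-\mathbf m(B,\kappa)|\le CH(P_{B',\kappa},P_{B,\kappa})\le Cn^{-1/2}.$$
By (1), $|\mathbf m(\widehat B,\widehat\kappa)-\mathbf m(B',\kappa)|\le2|\widehat{\mathbf m}-\mathbf m(B',\kappa)|$, and the right side has mean at most $Cn^{-1/2}$. Applying (7) to $B'$ and to $\widehat B$, and then Jensen's inequality, gives $E_{B',\kappa}|\widehat B-B'|\le Cr_n$. ∎

**Proof of Theorem 2.** Gwoździewicz (1999) proves that a real polynomial $F$ of degree $d$ in $N$ variables with an isolated zero at the origin satisfies $|F(x)|\ge c|x|^{(d-1)^N+1}$ near the origin. Apply this at $M=I$ to the quartic $|MM^\top-I|^2$ on $\mathcal M$. Since $\dim\mathcal M\le\min(s,q^2)$, Lemma 1 gives the first assertion.

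If $\mathcal M$ contains no nonzero skew-symmetric matrix, the derivative of $M\mapsto MM^\top$ at $I$ is injective on $\mathcal M$, and $L=1$. Otherwise let $A\in\mathcal M$ be such a matrix. The path $I+tA$ shows that $L\ge2$. If $A$ had only two nonzero rows, $\mathcal M$ would contain all rotations of the corresponding coordinate plane, contrary to C2. This settles $q\le2$.

For $q=3$, all three rows $a_j$ of $A$ are therefore nonzero. So at least two of $A_{12},A_{23},A_{31}$ are nonzero. For $\{i,j,l\}=\{1,2,3\}$ put
$$F_{ij}=(e_i+t_ia_i)\cdot(e_j+t_ja_j)=A_{ij}(t_i-t_j)+A_{il}A_{jl}\,t_it_j .$$
The single equation $F_{ij}=0$ has nonzero solutions $(t_i,t_j)$ arbitrarily close to zero. If $W_l=\mathbb R^3$, each of them extends to an orthogonal matrix in $\mathcal M$, contrary to C2. Hence $W_j=\operatorname{span}(e_j,a_j)$ for every $j$.

We claim that $|F|\ge c|t|^2$ near zero. If not, $F=o(|t|^2)$ along a sequence tending to zero. All differences $t_i-t_j$ are then $O(|t|^2)$. But, summing over the cyclic orders $(i,j,l)$,
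$$\sum A_{jl}A_{li}F_{ij}=-\sum(A_{jl}A_{li})^2t_it_j\le-c|t|^2,$$
which is a contradiction.

Any $M\in\mathcal M$ near $I$ has rows $d_j(e_j+t_ja_j)$. The claim gives $|t|^2\le C|MM^\top-I|$. The diagonal of $MM^\top$ then gives $|d_j-1|\le C|MM^\top-I|$. Thus (6) holds with $\ell=2$, and $L=2$.

The identity matrix has $L=1$. For $B=[v_1\ v_2\ v_3]$, each $W_j$ is a plane, and $\mathcal M$ contains the skew-symmetric matrix with $A_{12}=A_{23}=A_{31}=1$. The preceding argument shows that this $B$ is locally identified with $L=2$. ∎

### A.3 Proof of Theorem 3

*Part (i).* The rows of $R(0)$ are
$$e_1^{(1)},\qquad e_2^{(g)},\qquad (e_3^{(g)}\pm e_1^{(g+1)})/\sqrt2,\qquad e_3^{(k)}.$$
Neither $w_g$ nor $w_g'=(2,2,1)^{(g)}-(1,4,1)^{(g+1)}$ has a zero coordinate within its two blocks. The zeros of $B$ are therefore exactly the following entries:

- (Z0) those whose row and column touch no common block;
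- (Z1) column $v_1^{(1)}$ in the first row, and column $v_1^{(g+1)}$ in rows $u_g$ and $u_g'$;
- (Z2) column $v_2^{(g)}$ in row $f_2^{(g)}$;
- (Z3) columns $w_g$ and $w_g'$ in row $u_g$;
- (Z4) column $v_3^{(k)}$ in the last row.

Columns of type $v_1,v_2,\mathbf 1,w,w'$ have at most $3,4,5,7,7$ nonzero entries, and $v_3^{(k)}$ has three. The fullest rows are the $u_g'$, with at most 11. The sizes of the entries can be read off directly.

The inverse of $[v_1\ v_2\ \mathbf 1]$ has Frobenius norm $\sqrt7$, and $[v_1\ v_2\ v_3]$ has eigenvalues $2,-1,-1$. So the leading $q\times q$ block of $G$ has singular values at least $1/3$. All absolute row and column sums of $G$ are at most 11, which bounds its operator norm. Since $R(0)$ is orthogonal, (i) follows.

*Global identification.* We first prove a fact about one block: an orthonormal basis $(y_1,y_2,y_3)$ of $\mathbb R^3$ with $y_i\perp v_i$ for $i=1,2,3$ is the standard basis up to signs. Indeed, $y_1$ is proportional to $f_1(t)$ for some real $t$, or to $(0,1,-1)$. It is not parallel to $v_2$, so it determines $y_2$ and $y_3$ up to sign. Thus $y_3$ is proportional to $f_3(t)$ or to $(2,1,1)$, respectively. By (2), $y_3\perp v_3$ leaves only $t=0$.

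Let $B'\in\mathcal S$ satisfy $\Delta(B')=0$. By Lemma 1, $B'=RG$ with $R$ orthogonal. We label the rows of $R$ like those of $R(0)$. The columns of $G$ include a basis of each $E_g$, so (Z0) confines each row of $R$ to the blocks touched by the same row of $R(0)$.

We construct an orthonormal basis $(y_1^g,y_2^g,y_3^g)$ of each $E_g$ in turn. Let $y_1^1$ be the first row of $R$, let $y_2^g$ be the row labelled $f_2^{(g)}$, and let $y_3^g$ complete the basis. For $g<k$, the vector $y_3^g$ is orthogonal to all rows other than $u_g$ and $u_g'$, so it lies in their span. A unit vector in that span orthogonal to $y_3^g$ is orthogonal to all of $E_g$. It therefore lies in $E_{g+1}$, and we take it as $y_1^{g+1}$. The last row of $R$ is $\pm y_3^k$.

By (Z1) and (Z2), $y_1^g\perp v_1$ and $y_2^g\perp v_2$. By (Z4) and the fact above, the basis of $E_k$ is standard up to signs. Suppose that this holds for $E_{g+1}$, and write $u_g=\lambda y_3^g+\mu e_1^{(g+1)}$. By (Z3),
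$$\lambda\,\mathbf 1\cdot y_3^g=\mu,\qquad \lambda\,v_3\cdot y_3^g=0 .$$
The first equation forces $\lambda\ne0$. The second then makes the basis of $E_g$ standard up to signs, and the first makes $u_g$ proportional to $e_3^{(g)}+e_1^{(g+1)}$. By induction, $R$ equals $R(0)$ up to the signs of its rows.

*The alternatives.* The matrix $R(t)G$ keeps the zeros (Z0) to (Z2), by (2). It also keeps (Z3), because
$$w_g\cdot u_g=D(t_g)-D(t_g)=0,\qquad w_g'\cdot u_g=3t_g^2-3D(t_g)t_{g+1}=0 .$$
Its entry at (Z4) lies in $[0,3t_k^2]$. Let $B_t\in\mathcal S$ be obtained by setting that entry to zero.

On $[0,1]$, the map $t\mapsto t^2/D(t)$ is at most $\min(t^2,1/6)$. Its derivative $(2t+t^2)/D(t)^2$ lies in $[0,1/2]$. Hence
$$t_k^2\le\min\{t^{2^k},6^{-2^{k-1}}\},\qquad |dt_g/dt|\le2^{1-g}.\tag{8}$$
The $(1,2)$ entry of $B_t$ is $(1-t)/\sqrt{1+2t^2}\le1-t$. So $|B_t-B|\ge t$, while $B_t\to B$ as $t\to0$ and $\Delta(B_t)\le Ct^{2^k}$. This gives $L\ge2^k$ and completes (ii).

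*Parts (iii) and (iv).* Each row of $R(t)$ is one of finitely many smooth functions of a single $t_g$, and each $t_g$ serves at most four rows. By (8), $|dR/dt|$ is bounded by an absolute constant. Along the path $R(\theta)G$, $0\le\theta\le t$, the matrix $A_\theta$ of Lemma 2 is skew-symmetric with norm $|dR/d\theta|$.

Along the segment from $R(t)G$ to $B_t$, one entry moves by at most $3t_k^2\le1/12$. The leading block keeps singular values at least $1/4$, so the inverse of the completed matrix has bounded operator norm. Lemma 2 therefore gives, with an absolute constant,
$$H(P_{B,\kappa},P_{B_t,\kappa})\le C(\kappa t+t_k^2).$$

For (iii), take $t=c_1\min\{(\kappa\sqrt n)^{-1},n^{-1/2^{k+1}}\}$ with $c_1$ small, and use (8) and the two-point bound. For (iv), take $t=1$ and $B^*=B_1$, and argue in the same way.

It remains to bound the nonzero entries of $B^*$ from below. Each entry outside (Z0) to (Z4) is the value at some $t_g$ of one of finitely many continuous functions, none of which vanishes at zero. For $t=1$, the sequence $t_g$ does not depend on $k$ and tends to zero. The nonzero values are thus bounded away from zero uniformly in $k$. ∎

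### A.4 Proof of Theorem 4

The next lemma turns an orthogonality problem with linear constraints into the exact zero pattern of a loading matrix.

**Lemma 3.** Let $\bar y_1,\dots,\bar y_a$ be orthonormal vectors in $\mathbb R^d$, and let $\mathcal V\subset\mathbb R^d$ be finite. For each $j$, let $D_j=\mathcal V_j^\perp$ for some $\mathcal V_j\subset\mathcal V$, with $D_j\perp\bar y_j$. On $\prod_jD_j$ define
$$F_{ij}(z)=(\bar y_i+z_i)\cdot(\bar y_j+z_j),\qquad i<j.$$
Suppose that $z=0$ is an isolated zero of $F$. Suppose also that some curve satisfies $|z(t)|\asymp|t|$ and $F(z(t))=O(|t|^\ell)$ as $t\to0$. Then there is a locally identified $B$ with $q=3d$, $p=5d+|\mathcal V|$ and $L\ge\ell$.

*Proof.* After a rotation, assume $\bar y_j=e_j$. For $j\le a$ put
$$W_j^\circ=\{(\lambda e_j+z,\,z,\,z):\lambda\in\mathbb R,\ z\in D_j\}\subset\mathbb R^{3d}.$$
Consider the list of $2d+|\mathcal V|$ vectors
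$$(0,e_i,-e_i),\quad(e_i,-e_i,0)\quad(i\le d),\qquad(0,v,0)\quad(v\in\mathcal V).$$
For each $j\le a$, the members of this list that are orthogonal to $W_j^\circ$ span its orthogonal complement.

For $w$ in the list, let $J=\{j\le a:w\perp W_j^\circ\}$ and $W_J^\circ=\sum_{j\in J}W_j^\circ$. An element of $W_J^\circ$ has the form $(\sum_{j\in J}\lambda_je_j+z,z,z)$. It can be a coordinate vector only if $z=0$. So the only coordinate vectors in $W_J^\circ$ are the $e_j$ with $j\in J$.

It follows that the vectors whose zero coordinates are exactly $J$ are dense in $(W_J^\circ)^\perp$. Replace each $w$ by such a vector, close enough to preserve all the spanning properties. Use these vectors as columns of $B$.

Place $q=3d$ further columns in front. The $i$-th has entry 1 in row $i$, entry 0 in the rows $j$ with $a<j<i$, and a small $\epsilon>0$ elsewhere. These columns are independent and have no zeros in the first $a$ rows. Hence the spaces of Section A.1 satisfy $W_j=W_j^\circ$ for $j\le a$.

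For $j>a$, the space $W_j$ is the orthogonal complement of the front columns $j+1,\dots,q$. Together with $e_1,\dots,e_{j-1}$, those columns are linearly independent. So, given vectors near $e_1,\dots,e_{j-1}$, there is exactly one unit vector of $W_j$ near $e_j$ orthogonal to them, and it depends smoothly on them.

For $j\le a$, each vector of $W_j$ near $e_j$ is proportional to $(3e_j+z_j,z_j,z_j)$ for a small $z_j\in D_j$. The inner products of these vectors are $3F_{ij}(z)$. An orthogonal matrix in $\mathcal M$ near $I$ must thus have $z=0$, and by the previous paragraph it equals $I$. So $B$ is locally identified.

Finally, normalize these $a$ vectors at $z=z(t)$ and append the remaining rows one at a time. This gives $M(t)\in\mathcal M$ with $|M(t)-I|\asymp|t|$ and $M(t)M(t)^\top-I=O(|t|^\ell)$. By Lemma 1, $L\ge\ell$. ∎

**Proof of Theorem 4.**

*Step 1: the system (5).* By (4), $Q_N=x_N^2$. If $x_{u+1},\dots,x_N$ vanish, then equation $u$ reads $x_u^2=0$. So $x=0$ is the only solution of (5).

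By the implicit function theorem, the first $N-1$ equations have a smooth solution curve with $x_1(t)=t$ and $|x(t)|\asymp|t|$. Put $\rho_u=\max_{u'\ge u}|x_{u'}(t)|$. By (4),
$$\rho_{u+1}\le\rho_u^2+C|t|\rho_{u+1},$$
so $\rho_{u+1}\le2\rho_u^2$ for small $t$. Along this curve, the residual of the last equation is $x_N^2=O(|t|^{2^N})$.

*Step 2: a single matrix equation.* Let $\mathcal I$ and $\mathcal J$ be disjoint index sets. Each is a union of $O(r)$ copies of $\{1,\dots,m\}$, denoted $\mathcal I_0,\mathcal I_1,\dots$ and $\mathcal J_0,\mathcal J_1,\dots$. Consider unknown matrices $T,T'\in\mathbb R^{\mathcal I\times\mathcal J}$, $U\in\mathbb R^{\mathcal I\times m}$ and $V\in\mathbb R^{m\times\mathcal J}$, and the equation
$$T-T'+UV=0.\tag{9}$$

We shall impose homogeneous linear constraints of two kinds. A row constraint involves one row of $[T\ U]$. A column constraint involves one column of $T'$ together with the same column of $V$. We count the distinct coefficient vectors, so a vector used in many rows or columns is counted once. All constraints that set an entry to zero use $O(rm)$ vectors in total.

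Make $U$ vanish outside the rows $\mathcal I_0$, and $V$ outside the columns $\mathcal J_0$. On each block $\mathcal I_\alpha\times\mathcal J_\beta$ with $(\alpha,\beta)\ne(0,0)$, equation (9) then says $T=T'$. Call this common $m\times m$ array the *content* of block $(\alpha,\beta)$.

Write both coordinates of an array position with $r$ digits in base $\nu$. Let $\sigma$ be a permutation of the positions that alters only one fixed digit.

- If that digit belongs to the second coordinate, row constraints equating pairs of entries of $T$ make the content of a block $(\alpha,\beta')$ equal to that of $(\alpha,\beta)$ rearranged by $\sigma$.
- If it belongs to the first coordinate, column constraints on $T'$ do the same for a block $(\alpha',\beta)$.

Each such copy uses at most $m\nu$ coefficient vectors. The identity permutation is allowed in both cases.

The rearrangeability theorem for Beneš networks (Beneš; 1965) states that every permutation of $\{1,\dots,\nu\}^e$ is a product of $2e-1$ permutations, each of which alters only one fixed coordinate. Taking $e=2r$, any rearrangement of an array is achieved by a chain of $4r-1$ copies. We give each copy in a chain a previously unused index $\alpha'$ or $\beta'$.

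Make the content of block $(0,1)$ vanish off the grid $\{1,\dots,h\}^2$. Call its entry at $g_u$ by the name $x_{u+1}$ for $u<N$, and its entry at $g_N$ by the name $x_1$. Start two chains from this block. Each begins with two identity copies, first to a new row index and then to a new column index. Each chain therefore ends in a block $(\alpha,\beta)$ for which $(0,\beta)$ and $(\alpha,0)$ are still unused.

- The first chain brings $x_{ij}$ to position $(i,i+j)$. Copy its final block to $(0,\beta)$ by column constraints, and from there into $U$ by row constraints.
- The second chain brings $x_{ij}$ to position $(i+j,j)$. Copy its final block to $(\alpha,0)$ by row constraints, and from there into $V$ by column constraints.

Both placements are injective and $i+j\le m$, so they extend to permutations of all positions. Now $U_{il}=x_{i,l-i}$ and $V_{lj}=x_{l-j,j}$. By (3), block $(0,0)$ of $UV$ equals $Q_{ij}(x)$ on the grid and zero elsewhere.

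In block $(0,0)$, set $T'=0$. For $u<N$, constrain the entry of $T$ at $g_u$ to be minus the entry of $T$ at $g_u$ in block $(0,1)$. This uses at most $m$ coefficient vectors. Set the other entries of $T$ in block $(0,0)$ to zero, and set $T=T'=0$ in all unused blocks.

Under these constraints, the equations (9) outside block $(0,0)$ are linear. Their solutions are parametrized linearly and bijectively by $x$. On these solutions, the equations in block $(0,0)$ are exactly (5). We have used $O(r\nu m)$ coefficient vectors.

*Step 3: an orthogonality problem.* In $\mathbb R^{\mathcal I\cup\mathcal J}\oplus\mathbb R^{\mathcal I\cup\mathcal J}\oplus\mathbb R^m$, which has dimension $d=O(rm)$, define
$$y_i=\Big(e_i+\zeta_i,\ \ e_i+\sum_{j\in\mathcal J}T_{ij}e_j,\ \ U_{i\cdot}\Big)\qquad(i\in\mathcal I),$$
$$y_j=\Big(e_j+\zeta_j,\ \ e_j-\sum_{i\in\mathcal I}T'_{ij}e_i,\ \ V_{\cdot j}\Big)\qquad(j\in\mathcal J).$$
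Here $\zeta_i$ is a new free vector supported on the indices preceding $i$ in $\mathcal I$. Likewise, $\zeta_j$ is supported on the indices preceding $j$ in $\mathcal J$.

For $i\in\mathcal I$ and $j\in\mathcal J$, the product $y_i\cdot y_j$ is exactly the $(i,j)$ entry of the left side of (9). For $i'<i$ in $\mathcal I$,
$$y_i\cdot y_{i'}=\zeta_{ii'}+\sum_{i''<i'}\zeta_{ii''}\zeta_{i'i''}+(TT^\top+UU^\top)_{ii'} .$$
Setting these products to zero determines the $\zeta_i$ recursively and uniquely, as polynomials in $T$ and $U$ without constant term. The same holds within $\mathcal J$.

After division by $\sqrt2$, the vectors $y_i$ and $y_j$ have the form required in Lemma 3, with base vectors $(e_i,e_i,0)/\sqrt2$. The list $\mathcal V$ consists of the coordinate vectors and the coefficient vectors of Step 2, so $|\mathcal V|=O(r\nu m)$. By Steps 1 and 2, the vectors are mutually orthogonal only at the base point. The curve of Step 1 lifts to a curve with $|z(t)|\asymp|t|$ and $F=O(|t|^{2^N})$. Lemma 3 gives the required $B$, with $L\ge2^N$.

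*Step 4: the square matrix.* A matrix near $\tilde B$ with the same zeros has top rows $B'\in\mathcal S$ and bottom rows $[\mathbf 0\ \ D]$, with $D$ diagonal. In its Gram matrix, the Schur complement of the leading $q\times q$ block is $D^2$. Equality with $\tilde B^\top\tilde B$ therefore forces $D=I$ and $\Delta(B')=0$, so $\tilde B$ is locally identified. Restricting to $D=I$ shows that the function $\omega$ of $\tilde B$ is at most that of $B$. Hence $L(\tilde B)\ge L(B)$. ∎
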